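# Very Deep Networks at an Unstable Variance Fixed Point: Oblivion or Memory?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Signal propagation theory predicts that a very deep random network forgets the angles between its inputs. It assumes that the variance map has a single attracting fixed point, and Wolinski and Arbel showed that this can fail. We study what happens then, for fully connected networks with Gaussian parameters and a Lipschitz, non-affine activation function. At infinite width, angles are still forgotten whenever the variances stay away from zero and infinity. At large finite width $n$, the conclusion changes for inputs normalized to an unstable fixed point. The first layers write an explicit Gaussian field $\Xi$ into the norms of the activations, and the instability amplifies it from order $n^{-1/2}$ to order one. If the variance map is increasing and the two neighboring fixed points are stable, the inputs split according to the sign of $\Xi$. We then obtain the finite-dimensional limit law of the pre-activations, which is the same for all depths $\ln n\ll l\le e^{bn}$. For one explicit smooth increasing activation, this limit is a random two-valued function, and the limiting correlation still depends on the input angle. For GELU and SiLU with variance-preserving weights and no bias, inputs with $\Xi<0$ vanish. On the other inputs, over the same range of depths, each neuron is proportional to a power of $\Xi$, up to a bounded log-periodic factor. For a third class of activations, the splitting lasts forever at large fixed width, with high probability.

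## Notations and vocabulary

We write $G$ for a standard Gaussian variable, $(G,G_c)$ for a standard Gaussian pair with correlation $c$, and $z_+=\max(z,0)$. The $k$-th iterate of a map $F$ is $F^{\circ k}$. Constants $C,b>0$ may change from line to line and never depend on the width or the depth. Unless stated otherwise, limits are taken as the width $n$ tends to infinity, and limits of random variables are in probability. "$Y_n\to0$ on $E_n$" means $Y_n\mathbf 1_{E_n}\to0$. A fixed point $v$ of a map $\mathcal V$ is *stable* if $|\mathcal V'(v)|<1$ and *unstable* if $\mathcal V'(v)>1$.

## 1 Introduction

Consider a network with input $\mathbf X^0=\mathbf x\in\mathbb R^{n_0}$, hidden widths $n_l=n$, and layers
$$\mathbf Z^{l+1}=\frac1{\sqrt{n_l}}\mathbf W^l\mathbf X^l+\mathbf B^l,\qquad \mathbf X^{l+1}=\phi(\mathbf Z^{l+1}).$$
All parameters are independent, with $W^l_{ij}\sim\mathcal N(0,\sigma_w^2)$ and $B^l_i\sim\mathcal N(0,\sigma_b^2)$. Let $\mathcal F_l$ be the $\sigma$-field generated by the first $l$ layers. Given $\mathcal F_l$, the pre-activations $Z_i^{l+1}(\cdot)$ are i.i.d. centered Gaussian fields with covariance
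$$K^l(\mathbf x,\mathbf y)=\frac{\sigma_w^2}{n_l}\,\mathbf X^l(\mathbf x)\cdot\mathbf X^l(\mathbf y)+\sigma_b^2 .$$
We denote by $v^l(\mathbf x)=K^l(\mathbf x,\mathbf x)$ the variance and by $c^l(\mathbf x,\mathbf y)$ the correlation. We ask what $K^l$ still knows about the positions of the inputs when $l$ is very large.

**Edge of Chaos (EOC).** Poole et al. (2016) and Schoenholz et al. (2017) take $n=\infty$ and let the variance settle at a fixed point. The correlation then tends to a constant, so the network becomes a constant function, possibly with white noise added. EOC initializations slow this convergence down (Hayou et al., 2019). Joudaki and Hofmann (2025) prove that the convergence is global for general activations at unit variance. Kernel shaping avoids it by making $\phi$ depend on the size of the network (Martens et al., 2021; Li et al., 2022).

**Several fixed points.** Wolinski and Arbel (2025, Proposition 2) construct an increasing activation whose variance map has infinitely many stable fixed points. They also suggest, in their Remark 3, that very deep networks cannot avoid a loss of information at initialization. Unstable variance recursions occur for other activations too: see Roberts et al. (2022, Chapter 5) for GELU and SiLU, and Price et al. (2024) for sparsifying activations.

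**Finite-width corrections.** At fixed depth, the distance to the Gaussian limit is of order $1/n$ (Favaro et al., 2023; Celli and Peccati, 2025). Celli (2026) lets the depth grow at most logarithmically. Hanin (2024) expands critical networks in the ratio of depth to width, and Jakub and Nica (2024) quantify the collapse of angles in ReLU networks. Kozdoba and Mannor (2026) find non-Gaussian infinite-depth limits for compositions of Gaussian processes.

**Escape from an unstable equilibrium.** Small noise near a repelling point acts like a random initial condition. This idea is classical (Kifer, 1981; Bakhtin, 2008; Barbour et al., 2016), and we use it in the proof of Theorem 1. The sign of a Gaussian field also describes phase separation in the Allen–Cahn equation (Hairer et al., 2023).

**Motivation.** Two stable fixed points form a memory cell. At infinite width, only the norm of the input can be written into this cell, because the variance recursion ignores angles. At finite width, the noise in the variance recursion is correlated across inputs, and its correlation depends on their angles. An unstable fixed point can copy this weak signal into the cell. We know of no earlier description of the joint law of several inputs past the depth where this happens.

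**Contributions.** For Lipschitz, non-affine activations and Gaussian parameters:

- we prove that infinite-width networks forget angles under any variance dynamics that stays in a compact subset of $(0,\infty)$ (Proposition 1);
- we identify the Gaussian field $\Xi$ that governs the escape from an unstable fixed point (Theorem 1);
- for increasing variance maps with stable neighboring fixed points, we find the limit law of the network at all depths $\ln n\ll l\le e^{bn}$; it is non-Gaussian and depends on the input geometry (Theorem 2);
- for bias-free, variance-preserving GELU and SiLU networks, we find the function computed on the surviving inputs over the same depths (Theorem 3);
- we give activations for which the memory survives $l\to\infty$ at large fixed width (Theorem 4).

Theorems 2 and 3 are the main results. All four theorems concern finitely many fixed inputs, normalized to the unstable fixed point.

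**Summary of the paper.** Section 2 sets up the variance and correlation maps. Sections 3 and 4 treat infinite and finite width. Section 5 gives examples, and Section 6 discusses the scope of the results. The longer proofs are in the appendices.

## 2 Common assumptions about the variance map

Throughout, $n_0\ge2$, $\sigma_w>0$, and $\phi$ is Lipschitz and not affine. For $v,p,q>0$, define
$$\mathcal V(v)=\sigma_b^2+\sigma_w^2\,\mathbb E\,\phi(\sqrt vG)^2,\qquad \chi_\perp(v)=\sigma_w^2\,\mathbb E\,\phi'(\sqrt vG)^2,$$
$$\mathcal C_{p,q}(c)=\frac{\sigma_b^2+\sigma_w^2\,\mathbb E[\phi(\sqrt pG)\phi(\sqrt qG_c)]}{\sqrt{\mathcal V(p)\mathcal V(q)}} .$$
The map $\mathcal V$ is positive and real analytic on $(0,\infty)$, since it integrates $\phi^2$ against a Gaussian density. At infinite width, one layer sends the two variances and the correlation $(p,q,c)$ to $(\mathcal V(p),\mathcal V(q),\mathcal C_{p,q}(c))$.

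**Assumption of a stable variance.** One usually normalizes the inputs to a fixed point of $\mathcal V$ and takes its stability for granted. Let $m(v)=\mathbb E\phi(\sqrt vG)^2$. At a fixed point we have $\sigma_w^2m(v)\le v$, so instability implies $vm'(v)>m(v)$. Conversely, any such $v$ is an unstable fixed point for $\sigma_b=0$ and $\sigma_w^2=v/m(v)$. Instability is therefore possible exactly when $m(v)/v$ has a positive derivative somewhere. This rules out $\tanh$ and ReLU, the two standard test cases.

## 3 Propagating correlations at infinite width

At infinite width, richer variance dynamics do not help to preserve angles.

**Proposition 1.**

1. *Suppose that $p_l=\mathcal V^{\circ l}(p_0)$ and $q_l=\mathcal V^{\circ l}(q_0)$ stay in a compact subset of $(0,\infty)$. Any two solutions of $c_{l+1}=\mathcal C_{p_l,q_l}(c_l)$ started in $(-1,1)$ satisfy $c_l-c'_l\to0$ as $l\to\infty$.*
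2. *If $p,q>0$ are fixed points of $\mathcal V$, then $\mathcal C_{p,q}^{\circ k}$ converges to a constant $c_{pq}$, uniformly on compact subsets of $(-1,1)$. If $\chi_\perp(q)\le1$, the convergence is uniform on $[-1,1]$, and $c_{qq}=1$.*

The proof is in Appendix A. When $p\ne q$, the Taylor coefficients of $\mathcal C_{p,q}$ may be negative, so we use complex analysis in place of the usual convexity argument.

## 4 Propagating the geometry at finite width

From now on, $v^*$ is an unstable fixed point and $\chi=\mathcal V'(v^*)>1$. Inputs lie on the sphere
$$\mathbb S=\{\mathbf x:\ v^0(\mathbf x)=v^*\}.$$
Two inputs are *separated* if $|c^0(\mathbf x,\mathbf y)|<1$. This means that they are distinct, and not opposite in the case $\sigma_b=0$.

### 4.1 Leaving the unstable fixed point

Let $\mathcal C_*=\mathcal C_{v^*,v^*}$ and
$$\Gamma(c)=\sigma_w^4\operatorname{Cov}\big(\phi(\sqrt{v^*}G)^2,\phi(\sqrt{v^*}G_c)^2\big),\qquad R(c)=\sum_{j\ge0}\chi^{-2j-2}\,\Gamma\big(\mathcal C_*^{\circ j}(c)\big).$$
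Let $\Xi$ be the centered Gaussian field on $\mathbb S$ with covariance $R(c^0(\mathbf x,\mathbf y))$.

**Proposition 2.** *The function $R$ is strictly increasing on $[0,1]$, and $\Xi$ has a continuous version. On any finite set of pairwise separated inputs, the covariance matrix of $\Xi$ is invertible.*

*Proof.* By Hermite expansion, $\Gamma$, $\mathcal C_*$ and hence $R$ are power series with non-negative coefficients. We have
$$\sigma_w^2\,\mathbb E[\phi(\sqrt{v^*}G)^2(G^2-1)]=2v^*\chi,$$
so the coefficient of $c^2$ in $\Gamma$ is positive. Since $\phi$ is not a polynomial, $\mathcal C_*$ has infinitely many positive coefficients. The same then holds for $\Gamma\circ\mathcal C_*$ and for $R$, which gives monotonicity.

The entrywise powers of the input correlation matrix are positive semi-definite and tend to the identity. This gives invertibility.

Finally, $\Gamma(1)-\Gamma(c)\le C(1-c)$ and $1-\mathcal C_*^{\circ j}(c)\le\min\{2,\chi_\perp(v^*)^j(1-c)\}$. Hence $R(1)-R(c)\le C(1-c)^\gamma$ for any $\gamma\in(0,1]$ with $\chi_\perp(v^*)^\gamma<\chi^2$. Kolmogorov's criterion gives continuity. ∎

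By Koenigs' theorem, a holomorphic map is conjugate to its linear part near a repelling fixed point (Milnor, 2006, Theorem 8.2). So there is a unique analytic function $U:\mathbb R\to(0,\infty)$ with
$$U(0)=v^*,\qquad U'(0)=1,\qquad U(\chi y)=\mathcal V(U(y)).$$
The last equation extends $U$ from a neighborhood of $0$ to $\mathbb R$. If $\mathcal V$ is increasing, so is $U$. In that case $U(\pm\infty)$ are the nearest fixed points above and below $v^*$, or $\infty$ and $0$ if there are none.

Define
$$\ell_n=\frac{\ln n}{2\ln\chi},\qquad j_n=\lfloor\ell_n/2\rfloor,\qquad \Xi_n(\mathbf x)=\chi^{\ell_n-j_n}\big(v^{j_n}(\mathbf x)-v^*\big).$$
Note that $\chi^{\ell_n}=\sqrt n$. Let $s_n(\mathbf x)$ and $s(\mathbf x)$ be the signs of $\Xi_n(\mathbf x)$ and $\Xi(\mathbf x)$.

**Theorem 1.** *The finite-dimensional distributions of $\Xi_n$ converge to those of $\Xi$. For every $\mathbf x\in\mathbb S$ and every fixed $r$,*
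$$\max_{l\le\ell_n+r}\big|v^l(\mathbf x)-U\big(\chi^{l-\ell_n}\,\Xi_n(\mathbf x)\big)\big|\to0 .$$

The proof is in Appendix B.

### 4.2 Several stable fixed points

Suppose that $\mathcal V$ is increasing, and that the fixed points $v_-<v^*<v_+$ adjacent to $v^*$ exist, are positive and are stable. For signs $s,t$, let
$$\Sigma_{st}=\sqrt{v_sv_t}\;c_{v_sv_t},$$
with the constants of Proposition 1.

**Theorem 2.** *Under these assumptions, there is $b>0$ with the following property. Let $l=l(n)$ satisfy $l/\ln n\to\infty$ and $l\le e^{bn}$. For separated $\mathbf x,\mathbf y\in\mathbb S$,*
$$v^l(\mathbf x)-v_{s_n(\mathbf x)}\to0,\qquad K^l(\mathbf x,\mathbf y)-\Sigma_{s_n(\mathbf x)s_n(\mathbf y)}\to0 .$$
*Moreover, on any finite set of pairwise separated inputs, $Z_1^{l+1}$ converges in distribution to*
$$\mathbf x\mapsto g_{s(\mathbf x)}+\big(v_{s(\mathbf x)}-\Sigma_{s(\mathbf x)s(\mathbf x)}\big)^{1/2}\,w(\mathbf x).\tag{1}$$
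*Here $(g_-,g_+)\sim\mathcal N(0,\Sigma)$, the $w(\mathbf x)$ are i.i.d. standard Gaussian, and $g$, $w$, $\Xi$ are independent.*

The proof is in Appendix C. Each marginal of (1) is a mixture of two different Gaussians. By Proposition 2, every labeling of the inputs by signs has positive probability. Two inputs receive different signs with probability
$$\pi(\mathbf x,\mathbf y)=\frac1\pi\arccos\frac{R(c^0(\mathbf x,\mathbf y))}{R(1)},$$
which tends to $0$ as they approach each other.

**Corollary 1.** *Suppose in addition that $\chi_\perp(v_\pm)\le1$ and $\limsup_{v\to\infty}\mathcal V(v)/v<1$. Then the limit (1) is the two-valued function $g_{s(\mathbf x)}$, and*
$$\operatorname{Corr}\big(Z_1^{l+1}(\mathbf x),Z_1^{l+1}(\mathbf y)\big)\to1-\beta\,\pi(\mathbf x,\mathbf y),\qquad \beta=1-\frac{2\Sigma_{+-}}{v_++v_-}>0 .$$

This correlation over the parameters is the quantity that the EOC theory tracks. At infinite width, its limit is a constant. Here it is a strictly increasing function of $c^0\in[0,1)$, for an activation that depends on neither the width nor the depth.

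**Remark 1.** Instability is essential. If the inputs are normalized to a stable fixed point $p$, Proposition 3 in Appendix C gives $K^l(\mathbf x,\mathbf y)\to p\,c_{pp}$ for all separated pairs, over the same range of depths.

**Remark 2.** The exponential depth is of the right order. Suppose $v^l(\mathbf x)$ is near $v_\pm$. On the ball of radius $\sqrt{2nv_\mp}$, the conditional law of $\mathbf Z^{l+1}(\mathbf x)$ has density at least $e^{-Cn}$ with respect to $\mathcal N(0,v_\mp\mathbf I_n)$. So each layer moves the variance close to $v_\mp$ with probability at least $e^{-Cn}/2$. With high probability, the variance therefore does not stay near $v_\pm$ for $e^{2Cn}$ layers.

### 4.3 GELU and SiLU networks

Let $\phi(z)=zS(z)$, where $S$ is the Gaussian distribution function (GELU) or the logistic function (SiLU). Let $\sigma_b=0$ and $\lambda=\sigma_w^2/2$. Since $S(-z)=1-S(z)$,
$$\rho(v):=\frac{\mathcal V(v)}v=\lambda-\sigma_w^2\,\mathbb E\big[G^2\,S(\sqrt vG)\,(1-S(\sqrt vG))\big].$$
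The function $S(1-S)$ is even, decreases strictly on $[0,\infty)$, and decays at least exponentially. Hence $\rho'>0$, $\rho(0^+)=\lambda/2$, and $\lambda-\rho(v)=O(v^{-3/2})$. A positive fixed point exists exactly when $2<\sigma_w^2<4$, and it is unique. *It is always unstable*, since $\chi=1+v^*\rho'(v^*)$.

Assume $2<\sigma_w^2<4$, and define
$$H(y)=\lim_{k\to\infty}\lambda^{-k}U(\chi^ky)=U(y)\prod_{k\ge0}\frac{\rho(U(\chi^ky))}{\lambda}.$$
For $y\le0$, $H(y)=0$. For $y>0$, the sequence $U(\chi^ky)$ grows geometrically, so the product converges locally uniformly. Thus $H$ is positive, continuous and strictly increasing on $(0,\infty)$. It satisfies $H(\chi y)=\lambda H(y)$, and $H(y)/U(y)\to1$ as $y\to\infty$. Set
$$h_n(y)=\lambda^{\ell_n}H(\chi^{-\ell_n}y),\qquad \alpha=\frac{\ln\lambda}{\ln\chi}.$$
Then $h_n(y)$ equals $y_+^\alpha$ times a factor that is periodic in $\ln y$. This factor is bounded away from $0$ and $\infty$, uniformly in $n$.

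**Theorem 3.** *For these networks, there is $b>0$ with the following property. Let $\mathbf x,\mathbf y\in\mathbb S$, and let $l=l(n)$ satisfy $l-\ell_n\to\infty$ and $l\le e^{bn}$.*

1. *We have $s_n(\mathbf x)\ln v^l(\mathbf x)\to+\infty$. That is, inputs with $\Xi_n>0$ explode and inputs with $\Xi_n<0$ vanish.*
2. *On $\{\Xi_n(\mathbf y)>0\}$,*
$$\frac{Z_1^{l+1}(\mathbf x)}{Z_1^{l+1}(\mathbf y)}-\left(\frac{h_n(\Xi_n(\mathbf x))}{h_n(\Xi_n(\mathbf y))}\right)^{1/2}\to0 .$$
3. *If $l=o(n)$, then $\lambda^{\ell_n-l}\,v^l(\mathbf x)-h_n(\Xi_n(\mathbf x))\to0$.*

The proof is in Appendix D. Since $h_n$ is strictly increasing on $(0,\infty)$, these networks retain more than a sign. Up to a scalar factor, a neuron at any of these depths computes the same non-constant function of $\Xi_n$.

### 4.4 Infinite depth at fixed width

**Theorem 4.** *Let $\sigma_b=0$, $\phi(0)=0$ and $|\phi(z)|\ge a|z|$ for some $a>0$. Suppose that $\mathcal V(v)/v$ is non-decreasing and that $v^*$ is an unstable fixed point. Then, for every $\mathbf x\in\mathbb S$,*
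$$\lim_{n\to\infty}\mathbb P\Big(\lim_{l\to\infty}s_n(\mathbf x)\ln v^l(\mathbf x)=+\infty\Big)=1 .$$

The proof is in Appendix E. The infinitely deep network of width $n$ sorts its inputs into exploding and vanishing ones. The resulting labels converge in distribution to those of $\Xi$.

## 5 Examples

**A two-valued limit.** Take $\phi(z)=z-\frac15\sin z$, $\sigma_w^2=0.975$ and $\sigma_b^2=0.28$. The map $\mathcal V$ is increasing, and
$$\mathcal V(v)-v=0.2995-0.025\,v-0.39\,ve^{-v/2}-0.0195\,e^{-2v}.$$
By Rolle's theorem, this exponential polynomial has at most four real zeros, counted with multiplicity. Its signs at $-\infty,0,3,6,+\infty$ are $-,+,-,+,-$. So there are exactly three positive fixed points, and they are stable, unstable and stable in turn. Moreover, $\chi_\perp(v)\le0.975\times1.02<1$ for all $v$. Theorem 2 and Corollary 1 apply.

**The activations of Wolinski and Arbel.** Take $\phi(z)=z\exp\big(\frac\delta\omega\sin(\omega\ln|z|)\big)$, with $0<\delta\le1$, $\omega>0$ and $\sigma_b=0$. They show in their Appendix A.1 that $m(v)/v$ is non-constant and periodic in $\ln v$. By analyticity, it has finitely many critical values. When $\sigma_w^{-2}$ is any other value in its range, stable and unstable fixed points alternate, and Theorem 2 applies at each unstable one. Since $\phi$ is odd, $\Sigma=0$. The limit is white noise whose variance is $v_+$ on $\{\Xi>0\}$ and $v_-$ on $\{\Xi<0\}$.

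**GELU at unit variance.** Gaussian integration by parts gives
$$\frac{m(v)}v=\frac14+\frac1{2\pi}\arcsin\frac v{1+v}+\frac{v}{\pi(1+v)\sqrt{1+2v}} .$$
For $v^*=1$, this yields $\sigma_w^2\approx2.35$, $\chi\approx1.14$, $\alpha\approx1.2$ and $\ell_n\approx3.7\ln n$. At width $1000$, $\ell_n$ is about $26$ layers.

**Memory at infinite depth.** Theorem 4 applies to $\phi(z)=z-\frac12\tanh z$ with $1<\sigma_w^2<4$. Indeed, $\phi(z)/z$ increases strictly in $|z|$ from $\frac12$ to $1$.

## 6 Discussion

**Hypothesis of normalized inputs.** The inputs must sit at the unstable fixed point, which is what a variance-preserving initialization on normalized data aims at. For increasing $\mathcal V$, an input whose variance is a fixed distance away is sorted by its norm alone.

**How much is remembered?** A single network keeps one number per input, and only one sign in Theorem 2. It does not keep the whole matrix of angles. The angles enter through the law of these numbers.

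**Is the memory useful?** It matters for Bayesian priors. With a positive, bounded, continuous likelihood on finitely many inputs, convergence of the prior implies convergence of the posterior. The infinite-depth limit given by Proposition 1 is exchangeable, so it makes the same prediction at every unseen input. The limit in Corollary 1 couples unseen inputs to the data through $R$. We prove nothing about gradient descent, non-Gaussian weights, or convergence uniformly over $\mathbb S$, and we report no experiments.

**Oblivion or memory?** With variances bounded away from zero and infinity, infinite-width networks always forget angles. Finite-width networks also forget them at a stable fixed point. At an unstable one, in the settings of Theorems 2 to 4, they remember a Gaussian field that depends on the angles, for exponentially many layers or forever.

## A Proof of Proposition 1

Let $\hat\phi_k(v)$ be the coefficients of $\phi(\sqrt v\,\cdot)$ in the orthonormal Hermite basis. As in Daniely et al. (2016),
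$$\mathcal C_{p,q}(c)=\frac{\sigma_b^2+\sigma_w^2\sum_{k\ge0}\hat\phi_k(p)\hat\phi_k(q)\,c^k}{\sqrt{\mathcal V(p)\mathcal V(q)}} .$$
The vector $(\sigma_b,\sigma_w\hat\phi_0(v),\sigma_w\hat\phi_1(v),\dots)/\sqrt{\mathcal V(v)}$ has norm one in $\ell^2$ and is continuous in $v$. By Cauchy–Schwarz, the absolute values of the coefficients of $\mathcal C_{p,q}$ sum to at most $1$. As $\phi$ is not constant, $\mathcal C_{p,q}$ maps the open unit disc into itself.

This map is not an automorphism of the disc. A real automorphism has the form $\pm(c+u)/(1+uc)$, and its absolute coefficients sum to $1+2|u|$. So $u=0$, which would force $\phi$ to be linear.

**Point 1.** By the Schwarz–Pick lemma, the hyperbolic derivative
$$\frac{|\mathcal C_{p,q}'(c)|\,(1-c^2)}{1-\mathcal C_{p,q}(c)^2}$$
is less than $1$. By continuity, it is bounded away from $1$ on compact subsets of $(0,\infty)^2\times(-1,1)$. The hyperbolic distance between $c_l$ and $c_l'$ is therefore non-increasing.

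If $c_l$ returns infinitely often to a compact subset of $(-1,1)$, this distance shrinks by a fixed factor at each return, so it tends to $0$. Otherwise $|c_l|\to1$, and a bounded hyperbolic distance again implies $c_l-c_l'\to0$.

**Point 2.** By the Denjoy–Wolff theorem, the iterates of a holomorphic self-map of the disc that is not an automorphism converge locally uniformly to a constant (Milnor, 2006, Section 5). This gives $c_{pq}$.

Assume now $\chi_\perp(q)\le1$. The map $P=\mathcal C_{q,q}$ is a non-affine probability generating function with mean $P'(1)=\chi_\perp(q)$. Hence $P(0)>0$ and $P(c)>c$ on $[-1,1)$. By Dini's theorem, $P^{\circ k}\to1$ uniformly on $[-1,1]$.

Write $\mathcal C=\mathcal C_{p,q}$. If $\mathcal C^{\circ2}$ maps $[-1,1]$ into $(-1,1)$, uniform convergence follows from the above. Otherwise $\mathcal C(\epsilon)=\epsilon'$ for some signs $\epsilon,\epsilon'$. Equality in Cauchy–Schwarz then gives $\mathcal C(c)=\epsilon'P(\epsilon c)$.

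If $\epsilon'=\epsilon$, or if $P$ is even, then $\mathcal C$ is conjugate to $P$ and we are done. In the remaining case, $\mathcal C(\epsilon)=-\epsilon$ and $|\mathcal C(-\epsilon)|=|P(-1)|<1$. So $\mathcal C^{\circ2}$ does map $[-1,1]$ into $(-1,1)$. ∎

## B Proof of Theorem 1

Write $v^{l+1}(\mathbf x)=\mathcal V(v^l(\mathbf x))\,(1+e_l(\mathbf x))$.

**Lemma 1.** *Let $I$ be a compact subset of $(0,\infty)$. If $\phi(0)=0$ and $\inf_v\mathcal V(v)/v>0$, one may also take $I=(0,\infty)$. On $\{v^l(\mathbf x),v^l(\mathbf y)\in I\}$, we have $\mathbb E[e_l\mid\mathcal F_l]=0$ and $\mathbb E[e_l^2\mid\mathcal F_l]\le C/n$. For each $\eta>0$, there is $b>0$ such that, on the same event,*
$$\mathbb P\Big(|e_l(\mathbf x)|>\eta\ \text{ or }\ \big|c^{l+1}-\mathcal C_{v^l(\mathbf x),v^l(\mathbf y)}(c^l)\big|>\eta\ \Big|\ \mathcal F_l\Big)\le6e^{-bn}.$$

*Proof.* For $v\in I$, $|\phi(\sqrt vz)|\le C\sqrt{\mathcal V(v)}\,(1+|z|)$. So each of the three entries of $K^{l+1}$ on $\{\mathbf x,\mathbf y\}$, suitably normalized, is an average of $n$ conditionally i.i.d. variables with bounded sub-exponential norm. Apply Bernstein's inequality. ∎

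**Step 1: linearization.** Choose $\delta>0$ with $U'>0$ on $[-\chi\delta,\chi\delta]$. Let $\Lambda$ be an increasing Lipschitz bijection of $\mathbb R$ that equals $U^{-1}$ on $U([-\chi\delta,\chi\delta])$. Then $\Lambda(\mathcal V(v))=\chi\Lambda(v)$ whenever $|\Lambda(v)|\le\delta$.

Fix an input, and let $\tau$ be the first $l$ with $|\Lambda(v^l)|>\delta$. Define
$$D_j=\chi^{\ell_n-j-1}\big[\Lambda(v^{j+1})-\Lambda(\mathcal V(v^j))\big]\mathbf 1_{j<\tau},\qquad M_l=\sum_{j<l}D_j,\qquad T_l=\sum_{j\ge l}|D_j| .$$
By telescoping and by Lemma 1,
$$\Lambda(v^l)=\chi^{l-\ell_n}M_l\quad(l\le\tau),\qquad\mathbb E\,T_l\le C\chi^{-l}.\tag{2}$$

Fix $B$, and choose $r'>0$ with $B\chi^{-r'}\le\delta$. The event $\{T_0\le B\}$ has probability at least $1-C/B$. On it, (2) gives $\tau>\ell_n-r'$, and therefore
$$v^l=U(\chi^{l-\ell_n}M_l)\qquad\text{for }l\le\ell_n-r'.$$
Taking $l=j_n$ yields $\Xi_n=M_{j_n}+O(B^2\chi^{j_n-\ell_n})$. Since $B$ is arbitrary and $T_{j_n}\to0$, we get $\Xi_n-M_\infty\to0$.

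**Step 2: the trajectory.** For all $l\le\ell_n$,
$$\chi^{l-\ell_n}|M_l-\Xi_n|\le\max\{\chi^{j_n-\ell_n}T_0,\ T_{j_n}\}+|M_\infty-\Xi_n|\to0 .$$
On $\{T_0\le B\}$, this proves the estimate up to depth $\ell_n-r'$. A bounded number of layers remain, and in them the argument of $U$ stays bounded. Lemma 1, the continuity of $\mathcal V$ and the equation $U(\chi y)=\mathcal V(U(y))$ carry the estimate through these layers. Now let $B\to\infty$.

**Step 3: the Gaussian field.** Fix finitely many inputs $\mathbf x_a$ and a layer $j$. By Lemma 1 and induction,
$$v^j(\mathbf x_a)\to v^*,\qquad c^j(\mathbf x_a,\mathbf x_{a'})\to\mathcal C_*^{\circ j}(c^0(\mathbf x_a,\mathbf x_{a'})).$$
Given $\mathcal F_j$, the vector $\big(\sqrt n\,[v^{j+1}(\mathbf x_a)-\mathcal V(v^j(\mathbf x_a))]\big)_a$ is a normalized sum of i.i.d. centered vectors. Their third moments are bounded with probability tending to one. Their covariance tends to the deterministic matrix $\big(\Gamma(\mathcal C_*^{\circ j}(c^0(\mathbf x_a,\mathbf x_{a'})))\big)_{a,a'}$.

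The conditional characteristic function of this vector thus converges to a deterministic Gaussian one. By successive conditioning, the vectors for $j<J$ converge jointly to independent Gaussian vectors. Since $\Lambda'(v^*)=1$, the field $M_J$ converges to the Gaussian field whose covariance is given by the first $J$ terms of $R$. By (2), $\mathbb E|M_\infty-M_J|\le C\chi^{-J}$ uniformly in $n$. Letting $J\to\infty$ completes the proof. ∎

## C Proofs of Theorem 2 and Corollary 1

The main difficulty is that two inputs may become polynomially close while they leave $v^*$. When $\chi_\perp>1$, we must show that they move apart again and stay apart. The additive errors of Lemma 1 are too coarse for this.

Let $\tilde{\mathbf X}^l=(\sigma_w\mathbf X^l/\sqrt{n_l},\ \sigma_b)$, so that $K^l$ is the Gram matrix of these vectors. Let $t_l$ be the distance from $\tilde{\mathbf X}^l(\mathbf y)$ to the span of $\tilde{\mathbf X}^l(\mathbf x)$. Then $t_l^2=v^l(\mathbf y)(1-(c^l)^2)$. Define
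$$\kappa(v,c)=\frac{\sigma_w^2}{v}\sum_{k\ge1}\hat\phi_k(v)^2\,(1+c^2+\dots+c^{2k-2}).$$
We have $\kappa(v,\pm1)=\chi_\perp(v)$, which is continuous in $v$. By Dini's theorem, the series converges locally uniformly. So $\kappa$ is continuous and positive on $(0,\infty)\times[-1,1]$.

**Lemma 2.** *For each $\eta>0$, there is $b>0$ such that, on $\{v^l(\mathbf x)>0,\ t_l>0\}$,*
$$\mathbb P\big(t_{l+1}^2<(\kappa(v^l(\mathbf y),c^l)-\eta)\,t_l^2\ \big|\ \mathcal F_l\big)\le6e^{-bn}.$$

*Proof.* Work given $\mathcal F_l$, and drop the index $l+1$ from $\mathbf Z$. We can write $\mathbf Z(\mathbf y)=u\,\mathbf Z(\mathbf x)+t_l\mathbf G$, where $u$ is a constant and $\mathbf G$ is a standard Gaussian vector independent of $\mathbf Z(\mathbf x)$. Decompose
$$\phi(\mathbf Z(\mathbf y))=\mathbf m+t_l\boldsymbol\zeta,\qquad\mathbf m=\mathbb E[\phi(\mathbf Z(\mathbf y))\mid\mathbf Z(\mathbf x)].$$
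The $\zeta_i$ are i.i.d., and the Hermite expansion gives $\sigma_w^2\,\mathbb E\zeta_i^2=\kappa(v^l(\mathbf y),c^l)$.

Let $\Pi$ be the orthogonal projection onto the span of $\mathbf m$ and $\phi(\mathbf Z(\mathbf x))$. Dropping the bias coordinate, we obtain
$$t_{l+1}^2\ge t_l^2\,\frac{\sigma_w^2}{n}\big(\|\boldsymbol\zeta\|^2-\|\Pi\boldsymbol\zeta\|^2\big).$$
Given $\mathbf Z(\mathbf x)$, the projection $\Pi$ is fixed and has rank at most two. For a fixed unit vector $\mathbf e$, the variable $\mathbf e\cdot\boldsymbol\zeta$ is a centered Lipschitz function of $\mathbf G$, with the Lipschitz constant of $\phi$. By Gaussian concentration, it is sub-Gaussian with a constant that does not depend on $t_l$.

This bounds the probability that $\sigma_w^2\|\Pi\boldsymbol\zeta\|^2>\eta n/2$ by $4e^{-bn}$. It also shows that the $\zeta_i^2$ are uniformly sub-exponential, so Bernstein's inequality controls $\|\boldsymbol\zeta\|^2/n$. ∎

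**Proposition 3.** *Let $p,q>0$ be stable fixed points. There exist $b>0$ and compact neighborhoods $J_p,J_q$ with the following property. Let $l_1=O(\ln n)$, and let $E_n\in\mathcal F_{l_1}$ be an event on which*
$$v^{l_1}(\mathbf x)\in J_p,\qquad v^{l_1}(\mathbf y)\in J_q,\qquad t_{l_1}\ge n^{-A}$$
*for some constant $A$. If $l/\ln n\to\infty$ and $l\le e^{bn}$, then $(v^l(\mathbf x),v^l(\mathbf y),c^l)-(p,q,c_{pq})\to0$ on $E_n$.*

*Proof.* Take intervals $J_p,J_q$ centered at $p,q$ on which $\mathcal V$ is a strict contraction. Their images lie in their interiors. By Lemma 1 and a union bound, the variances stay in these intervals up to depth $e^{bn}$, except with vanishing probability.

Now apply Lemma 1 to the last $k$ layers, with arbitrarily small $\eta$, and then let $k\to\infty$. This shows that the variances at depth $l$ tend to $p$ and $q$. The same holds at depth $l-k$ for fixed $k$. By continuity of $\mathcal C_{p,q}(c)$ in $(p,q,c)$,
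$$c^l-\mathcal C_{p,q}^{\circ k}(c^{l-k})\to0\quad\text{on }E_n.\tag{3}$$
If $\chi_\perp(q)\le1$, Proposition 1 concludes the proof.

Suppose $\chi_\perp(q)>1$. Choose $J_q$ small enough that, for some $\eta>0$ and $\bar c<1$, we have $\kappa\ge1+2\eta$ on $J_q\times\{|c|\ge\bar c\}$ and $\kappa\ge2\eta$ on $J_q\times[-1,1]$. By Lemma 2, except with vanishing probability,
$$t_{j+1}^2\ge\min\big\{(1+\eta)\,t_j^2,\ \eta(1-\bar c^2)\min J_q\big\}\qquad\text{for all }l_1\le j\le e^{bn}.$$
Starting from $n^{-A}$, the distance $t_j$ reaches a fixed positive level within $O(\ln n)$ layers and then stays above it. So $c^{l-k}$ lies in a fixed compact subset of $(-1,1)$. Equation (3) and Proposition 1 conclude the proof. ∎

**Proof of Theorem 2.** Let $l_1=\lfloor\ell_n\rfloor+r$. We know that $U(\pm\infty)=v_\pm$ and that $\Xi(\mathbf x)$ has no atom. Given $\varepsilon>0$, Theorem 1 thus provides $r$ such that, for large $n$, the following holds with probability at least $1-\varepsilon$ for both inputs:

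- the variance stays in $[v_-/2,\,2v_+]$ up to depth $l_1$;
- at depth $l_1$, it lies in the neighborhood of $v_{s_n}$ required by Proposition 3.

The function $\kappa$ is bounded below on $[v_-/2,2v_+]\times[-1,1]$, and $t_0>0$. Lemma 2 then gives $t_{l_1}\ge n^{-A}$, outside a further event of vanishing probability. Apply Proposition 3 to each of the four pairs of signs. Its constant $b$ does not depend on $\varepsilon$, so we may let $\varepsilon\to0$. This proves the first assertion.

Hence the matrix $K^l$ converges in distribution to the matrix with diagonal entries $v_{s(\mathbf x)}$ and off-diagonal entries $\Sigma_{s(\mathbf x)s(\mathbf y)}$. This limit is positive semi-definite, so $\Sigma_{ss}\le v_s$. By Proposition 2, we may have $N$ inputs of each sign, for any $N$. Testing on vectors that are constant on each class and letting $N\to\infty$ shows that $\Sigma$ is positive semi-definite. Since $Z_1^{l+1}$ is conditionally Gaussian with covariance $K^l$, the limit (1) follows. ∎

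**Proof of Corollary 1.** Proposition 1 gives $\Sigma_{ss}=v_s$, so the noise term in (1) vanishes. For large $n$,
$$\mathbb E[(v^{l+1})^2\mid\mathcal F_l]\le\mathcal V(v^l)^2+\frac{C(1+v^l)^2}{n}\le\theta\,(v^l)^2+C$$
with some $\theta<1$. So $K^l$ is bounded in $L^2$, and its expectation converges. The variance tends to $(v_++v_-)/2$, and the covariance tends to
$$(1-\pi(\mathbf x,\mathbf y))\,\frac{v_++v_-}2+\pi(\mathbf x,\mathbf y)\,\Sigma_{+-}.$$
Finally, $2\Sigma_{+-}\le2\sqrt{v_+v_-}<v_++v_-$, so $\beta>0$. ∎

## D Proof of Theorem 3

At large variance, a GELU or SiLU layer is close to a ReLU layer. To reach depths beyond $n$, we need the following contraction estimate. Its constant agrees with the mean and variance of the log-angle increments computed by Jakub and Nica (2024).

**Lemma 3.** *Let $(g_i,g_i')_{i\le n}$ be i.i.d. standard Gaussian pairs with correlation $1-d^2/2$. Put $\mathbf a=\sqrt{2/n}\,\mathbf g_+$, $\mathbf a'=\sqrt{2/n}\,\mathbf g'_+$ and $\mathcal G=\{\|\mathbf a\|,\|\mathbf a'\|\ge\frac12\}$. On $\mathcal G$, define*
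$$d'=\Big\|\frac{\mathbf a}{\|\mathbf a\|}-\frac{\mathbf a'}{\|\mathbf a'\|}\Big\|,\qquad\Delta=\ln\frac{\|\mathbf a\|}{\|\mathbf a'\|},$$
*and set both to $0$ outside $\mathcal G$. Then $\mathbb P(\mathcal G^c)\le2e^{-bn}$, $\mathbb E\Delta=0$ and $\mathbb E\Delta^2\le Cd^2/n$. Moreover, there is $d_*>0$ such that, for $d\le d_*$ and large $n$,*
$$\mathbb E\sqrt{d'}\le\Big(1-\frac1{8n}\Big)\sqrt d .$$

*Proof.* The bound on $\mathbb P(\mathcal G^c)$ is Bernstein's inequality, and $\mathbb E\Delta=0$ by symmetry. We have $|\Delta|\le2\,|\|\mathbf a\|^2-\|\mathbf a'\|^2|$. The difference on the right is an average of $n$ i.i.d. centered terms with variance $O(d^2)$. This bounds $\mathbb E\Delta^2$.

Let $d>0$ and $\mu=\mathbb E\|\mathbf a-\mathbf a'\|^2$. By the symmetry $(g,g')\to(-g,-g')$, we have $\mu\le d^2$. Also $\mu/d^2\to1$ as $d\to0$. Put
$$u_1=\frac{\|\mathbf a-\mathbf a'\|^2}{\mu}-1,\qquad u_2=\|\mathbf a\|^2-1,\qquad u_3=\|\mathbf a'\|^2-1,\qquad u_4=\frac{u_2-u_3}{\sqrt\mu}.$$
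Each is an average of $n$ i.i.d. centered variables whose moments are bounded uniformly for small $d$. Thus $\mathbb E\|\mathbf u\|^3\le Cn^{-3/2}$.

On $\mathcal G$, we have $d'^2\,\|\mathbf a\|\|\mathbf a'\|=\|\mathbf a-\mathbf a'\|^2-(\|\mathbf a\|-\|\mathbf a'\|)^2$. Therefore
$$\sqrt{d'/d}\le\Big(1+u_1-\frac{u_4^2}{(\|\mathbf a\|+\|\mathbf a'\|)^2}\Big)^{1/4}(1+u_2)^{-1/8}(1+u_3)^{-1/8}.$$
Taylor's formula gives
$$\sqrt{d'/d}\le1+\frac{u_1}4-\frac{u_2+u_3}8-\frac{u_4^2}{16}-\frac{3u_1^2}{32}+\frac{9(u_2^2+u_3^2)}{128}+\frac{u_2u_3}{64}-\frac{u_1(u_2+u_3)}{32}+C\|\mathbf u\|^3 .$$
For large $C$, this inequality also holds when $\mathbf u$ is away from $0$, and in particular outside $\mathcal G$.

As $d\to0$, the summands of $u_1,\dots,u_4$ converge in $L^2$ to
$$2G'^2\mathbf 1_{G>0}-1,\qquad2G_+^2-1,\qquad2G_+^2-1,\qquad-4G_+G',$$
where $G,G'$ are independent standard Gaussians. So $n\mathbb Eu_1^2$, $n\mathbb Eu_2^2$, $n\mathbb Eu_3^2$ and $n\mathbb Eu_2u_3$ tend to $5$. Likewise, $n\mathbb Eu_1u_2$ and $n\mathbb Eu_1u_3$ tend to $1$, and $n\mathbb Eu_4^2$ tends to $8$. The expected quadratic part, multiplied by $n$, does not depend on $n$ and tends to
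$$-\frac12-\frac{15}{32}+\frac{45}{64}+\frac5{64}-\frac1{16}=-\frac14 .$$
The claim follows. ∎

We now prove the theorem. It suffices to work on the event $\delta\le|\Xi_n|\le1/\delta$ for both inputs, and to let $\delta\to0$ at the end. Put $l_1=\lfloor\ell_n\rfloor+r$.

**Step 1: explosion or extinction.** Choose $\eta\in(0,\frac12)$ with
$$\rho(2v^*)(1-\eta)\ge1+\eta,\qquad\rho(v^*/2)(1+\eta)\le1-\eta .$$
By Lemma 1 with $I=(0,\infty)$, we have $|e_j|\le\eta$ for all $j\le e^{bn}$, with probability tending to one.

For large $r$, Theorem 1 gives $v^{l_1}>2v^*$ if $\Xi_n>0$, and $v^{l_1}<v^*/2$ if $\Xi_n<0$. From then on, each layer multiplies the variance by at least $1+\eta$ in the first case, and by at most $1-\eta$ in the second. This proves Point 1.

**Step 2: the variance for $l=o(n)$.** On $\{\Xi_n<0\}$, Point 3 follows from Step 1. On $\{\Xi_n>0\}$, write
$$\ln\frac{v^l}{\lambda^{l-l_1}v^{l_1}}=\sum_{j=l_1}^{l-1}\ln\frac{\rho(v^j)}\lambda+\sum_{j=l_1}^{l-1}\ln(1+e_j).$$
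By geometric growth, the first sum is $O((v^{l_1})^{-3/2})$. The second is bounded in absolute value by $|\sum e_j|+\sum e_j^2$. This tends to $0$, because the $e_j$ are martingale differences with variance at most $C/n$.

Let $y_n=\chi^{l_1-\ell_n}\Xi_n$. Theorem 1 gives $v^{l_1}/U(y_n)\to1$. We also have $H(y_n)=\lambda^{l_1-\ell_n}h_n(\Xi_n)$. As $r\to\infty$, $y_n\to\infty$ and $H(y_n)/U(y_n)\to1$, uniformly in $n$. This proves Point 3.

**Step 3: the correlation.** As $v\to\infty$, $\phi(\sqrt vG)/\sqrt v\to G_+$ in $L^2$. So, as $p,q\to\infty$, the map $\mathcal C_{p,q}$ converges uniformly to the ReLU map $c\mapsto2\,\mathbb E[G_+(G_c)_+]$. The latter is a non-affine generating function with mean one. As in Appendix A, its iterates tend to $1$ uniformly.

Apply Lemma 1 to the last $k$ layers and let $k\to\infty$. We obtain $c^l\to1$ on the event where both inputs have $\Xi_n>0$.

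**Step 4: the ratio of variances for $l>\sqrt n$.** We work on the same event. Put
$$l_2=\lfloor\sqrt n\rfloor,\qquad d_j=(2-2c^j)^{1/2},\qquad\varepsilon_j=(1+\eta)^{-j/4}.$$
By Step 3, $d_{l_2}\to0$. We show that $\ln(v^j(\mathbf x)/v^j(\mathbf y))$ changes by $o(1)$ between depths $l_2$ and $l$.

At layer $j$, apply Lemma 3 to the pre-activations divided by their conditional standard deviations. This defines $\mathcal G_j$, $d_j'$ and $\Delta_j$. Let $\tau$ be the first $j\ge l_2$ at which one of the following occurs:

- (a) $j>l_2$ and $\mathcal G_{j-1}$ fails;
- (b) one of the two variances is below $\varepsilon_j^{-2}$;
- (c) $d_j>d_*$.

By Lemma 3 and Step 1, the probability that (a) or (b) occurs before depth $e^{bn}$ tends to zero, after decreasing $b$ if necessary.

The function $\phi(z)-z_+$ is bounded. So, for $j<\tau$,
$$\frac{\sigma_w}{\sqrt n}\mathbf X^{j+1}(\mathbf x)=\sqrt{\lambda v^j(\mathbf x)}\,\big(\mathbf a+O(\varepsilon_j)\big),$$
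with the error measured in Euclidean norm, and likewise for $\mathbf y$. On $\{j<\tau\}\cap\mathcal G_j$, it follows that
$$\sqrt{d_{j+1}}\le\sqrt{d_j'}+C\sqrt{\varepsilon_j},\qquad\ln\frac{v^{j+1}(\mathbf x)}{v^{j+1}(\mathbf y)}=\ln\frac{v^j(\mathbf x)}{v^j(\mathbf y)}+2\Delta_j+O(\varepsilon_j).\tag{4}$$

Condition on $\mathcal F_{l_2}$, and let $f_j=\mathbb E[\sqrt{d_j};\ j<\tau]$. Let $p_j$ be the probability that $\tau=j+1$, that $\mathcal G_j$ holds, and that $d_{j+1}>d_*$. Lemma 3 and (4) give
$$f_{j+1}+\sqrt{d_*}\,p_j\le\Big(1-\frac1{8n}\Big)f_j+C\sqrt{\varepsilon_j}.$$
Summing over $j\ge l_2$,
$$\frac1{8n}\sum_jf_j+\sqrt{d_*}\sum_jp_j\le\sqrt{d_{l_2}}+C\sum_{j\ge l_2}\sqrt{\varepsilon_j}\to0 .$$
Hence $\tau>l$ with probability tending to one. The $\Delta_j$ are martingale differences, so
$$\mathbb E\Big(\sum_{l_2\le j<l\wedge\tau}\Delta_j\Big)^2\le\frac Cn\sum_j\mathbb E[d_j^2;\ j<\tau]\le\frac Cn\sum_jf_j\to0 .$$
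Together with (4), this proves the claim.

**Step 5: conclusion.** On $\{\Xi_n(\mathbf y)>0\}$, we have
$$\frac{v^l(\mathbf x)}{v^l(\mathbf y)}-\frac{h_n(\Xi_n(\mathbf x))}{h_n(\Xi_n(\mathbf y))}\to0 .$$
When $\Xi_n(\mathbf x)<0$, this follows from Step 1. When $\Xi_n(\mathbf x)>0$, it follows from Step 2 if $l\le\sqrt n$, and from Steps 2 and 4 if $l>\sqrt n$.

Given $\mathcal F_l$, the ratio $Z_1^{l+1}(\mathbf x)/Z_1^{l+1}(\mathbf y)$ has the law of
$$\sqrt{\frac{v^l(\mathbf x)}{v^l(\mathbf y)}}\,\Big(c^l+\sqrt{1-(c^l)^2}\;Y\Big),$$
where $Y$ is a standard Cauchy variable. Either the prefactor tends to $0$, or $c^l\to1$ by Step 3. This proves Point 2. ∎

## E Proof of Theorem 4

Let $\rho(v)=\mathcal V(v)/v$ and $Y_l=v^{l+1}/v^l=\rho(v^l)(1+e_l)$. Since $\rho$ is non-decreasing and $\rho'(v^*)>0$, we have $\rho(v^*/2)<1<\rho(2v^*)$.

Given $\mathcal F_l$, we have $Y_l\ge\sigma_w^2a^2\|\mathbf G\|^2/n$ for a standard Gaussian vector $\mathbf G\in\mathbb R^n$. So $1/Y_l$ is bounded in $L^2$ for $n\ge5$. With Lemma 1, this gives $\mathbb E[1/Y_l\mid\mathcal F_l]=1/\rho(v^l)+o(1)$, uniformly in $v^l$. Hence there is $\theta<1$ such that, for large $n$,
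$$\mathbb E[v^{l+1}\mid\mathcal F_l]\le\theta v^l\ \text{ on }\{v^l\le v^*/2\},\qquad\mathbb E[1/v^{l+1}\mid\mathcal F_l]\le\theta/v^l\ \text{ on }\{v^l\ge2v^*\}.$$

Fix $\varepsilon\in(0,1)$. Here $U(-\infty)=0$ and $U(+\infty)=\infty$. By Theorem 1, for large $r$ and then large $n$, the following holds at depth $l_1=\lfloor\ell_n\rfloor+r$ with probability at least $1-\varepsilon$:
$$v^{l_1}\le\varepsilon v^*/2\ \text{ if }\Xi_n<0,\qquad v^{l_1}\ge2v^*/\varepsilon\ \text{ if }\Xi_n>0 .$$

In the first case, the variance stopped when it exceeds $v^*/2$ is a non-negative supermartingale. By the maximal inequality, it ever exceeds $v^*/2$ with conditional probability at most $\varepsilon$. The conditional expectation of $v^{l_1+k}$, restricted to the event that it never does, is at most $\theta^kv^{l_1}$. This is summable, so $v^l\to0$ almost surely on that event.

In the second case, the same argument applies to $1/v^l$. Since $\varepsilon$ is arbitrary, the theorem follows. ∎
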